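# Global and Computable Oracle Properties for Integrative Quantile Regression with Homogeneity and Sparsity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Global minimizer; Homogeneity; Integrative analysis; Oracle property; Quantile regression; Sparsity

**Abstract.** Integrative quantile regression fits $K$ datasets jointly, with one concave penalty that fuses equal coefficients and another that removes null ones. Existing theory concerns whether the oracle estimator is a local minimizer of this objective. We prove that, with high probability and over an explicit tuning range, the global minimizers are exactly the oracle estimators. We assume comparable sample sizes, a restricted eigenvalue type condition, regular error densities, and explicit bounds on model size and signal strength. The tuning range depends on the smallest subgroup and on the mean absolute errors, and neither dependence can be dropped. Under the same design, density and model-size conditions, we also give an algorithm that returns an oracle estimator after $O(\log n)$ linear programs, for subgroups of any sizes and without moment conditions. For bounded covariates, its signal requirement is minimax optimal when $\log(n/K)$ and an explicit leverage term are $O(\log(Kp))$. Both results allow every dataset to have far fewer observations than active covariates.

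## 1. Introduction

When related studies record the same variables, a covariate may have one effect in some studies, another effect in others, and no effect in the rest. Integrative analysis tries to learn this pattern and then pool the observations that share a coefficient. Pooling matters most when no single study is large enough to be analyzed alone. For a quantile level $\tau\in(0,1)$, consider

$$
y_{ik}=x_{ik}^\top\beta^0_k+\varepsilon_{ik},\qquad P(\varepsilon_{ik}\le 0)=\tau,\qquad i=1,\dots,n_k,\quad k=1,\dots,K, \tag{1.1}
$$

where $x_{ik}\in\mathbb R^p$. Write $n=\sum_k n_k$ and $m=n/K$. Each covariate has its own unknown partition of the datasets into subgroups with equal coefficients.

Zeng et al. (2025) proposed the RIAQ estimator for this model, extending the least squares method of Yang et al. (2019). Their main theorem states that the oracle estimator, which knows the partitions and the zeros, is a local minimizer of a doubly penalized quantile loss with probability tending to one. Local results of this kind also appear in Wang et al. (2012), Ke et al. (2015) and Ma and Huang (2017). RIAQ, however, is defined as a global minimizer. A local result identifies neither that minimizer nor the output of an algorithm.

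Stronger guarantees are known in related problems. For one dataset, Zhang and Zhang (2012) study global solutions of concave penalized least squares, and Fan et al. (2014) and Tan et al. (2022) reach the quantile or smoothed quantile oracle by reweighted $L_1$ penalization. Zhu et al. (2013) and Wang et al. (2022) recover grouped coefficients by global solutions of nonconvex constrained least squares problems.

For several datasets, Yuan et al. (2026) separate homogeneous from heterogeneous quantile effects without access to raw data. Chen and Mukherjee (2026) and Zhu et al. (2026) cluster entire coefficient vectors, starting from separate fits to each dataset. Asiaee et al. (2019) bound estimation errors in models with common and individual components. The closest recent work is Li and Li (2026), who obtain minimax estimation rates for covariate-specific sharing in Gaussian least squares. Their sparse result requires each dataset to be larger than the active set. Their exact pooling result permits smaller datasets, but concerns one large subgroup that shares the whole coefficient vector.

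We make three contributions, with the first two under Conditions C1–C3 below on the design, the error densities and the model size. First, Theorem 1 identifies all global minimizers of the unmodified RIAQ objective, under explicit tuning and signal conditions. Second, Theorem 2 shows that a short sequence of linear programs finds an oracle estimator. It requires gaps between subgroups of order $\omega$, and a coefficient shared by $r$ datasets needs only magnitude of order $\omega/\sqrt r$. Here $\omega\asymp\sqrt{\log(np)/m}$ when a leverage term is $O(\log(np))$. Third, Theorem 3 gives lower bounds, both for arbitrary procedures and for the RIAQ objective. To our knowledge, these are the first global and polynomial-time oracle guarantees for this model that allow each dataset to be smaller than its active set.

Section 2 describes the objective and the algorithm, Section 3 states the results, and Section 4 concludes. The proofs are in Appendices A–E.

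**Notations.** Coefficients are $K\times p$ arrays $\beta=(\beta_{kj})$ with rows $\beta_k$. The design of dataset $k$ is $X_k$, the stacked $n\times p$ design is $X$, and $\widetilde X\beta\in\mathbb R^n$ stacks the vectors $X_k\beta_k$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We assume $K\ge2$ and $n\ge4$, and put $\nu=\log(np)$ and $H(x)=\min(x^2,|x|)$.

## 2. Methodologies

### 2.1. Doubly penalized quantile regression

Let $\rho_\tau(x)=x(\tau-1\{x<0\})$ and $L(\beta)=m^{-1}\sum_{k,i}\rho_\tau(y_{ik}-x_{ik}^\top\beta_k)$. The objective of Zeng et al. (2025) is

$$
Q_n(\beta)=\frac{L(\beta)}K+\sum_{j=1}^p\sum_{k<l}p_\lambda(|\beta_{kj}-\beta_{lj}|)+\sum_{j=1}^p\sum_{k=1}^Kp_\gamma(|\beta_{kj}|). \tag{2.1}
$$

The penalty is SCAD (Fan and Li, 2001) with fixed $a>2$, or MCP (Zhang, 2010) with fixed $a>1$. Both are nondecreasing and concave on $[0,\infty)$ and vanish at zero, so they are subadditive. They also satisfy

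$$
\tfrac12\lambda\min(x,\lambda)\le p_\lambda(x)\le a\lambda^2,\qquad p_\lambda\text{ is constant on }[a\lambda,\infty). \tag{2.2}
$$

Put $G_{kj}=\{l:\beta^0_{lj}=\beta^0_{kj}\}$, $g_{kj}=|G_{kj}|$ and $g=\min_{k,j}g_{kj}$. We call $G_{kj}\times\{j\}$ a *cell*, and call it *null* if $\beta^0_{kj}=0$. Let $\mathcal M$ be the space of arrays that are constant on every cell and zero on the null cells. We assume $q=\dim\mathcal M\ge1$. A quantile fit need not be unique, so we work with the set of oracle estimators

$$
\mathcal O=\operatorname*{argmin}_{\beta\in\mathcal M}L(\beta).
$$

Sparsity and heterogeneity are measured by

$$
s=\max_k\|\beta_k^0\|_0,\qquad d=1\vee\max_{k,l}\|\beta_k^0-\beta_l^0\|_0.
$$

Let $\delta$ be the smallest nonzero gap $|\beta^0_{kj}-\beta^0_{lj}|$, with $\delta=\infty$ if there is none. Let $\delta_0$ be the smallest nonzero $|\beta^0_{kj}|$. The signal strength after pooling is

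$$
\Delta=\min\Big\{\delta,\ \min_{\beta^0_{kj}\ne0}\sqrt{g_{kj}}\,|\beta^0_{kj}|\Big\}.
$$

### 2.2. Computation algorithm

The algorithm follows the multi-stage reweighting idea of Zhang (2013) and Fan et al. (2014), with two changes. The weights are normalized by estimated subgroup sizes, and badly fitted datasets are reset before the weights are computed. For $\theta>0$, define the subadditive function $\varrho(x)=\{\sum_j\min(x_j^2,\theta^2)\}^{1/2}$ on $\mathbb R^p$.

**Algorithm 1.** Given $\eta,\theta>0$, set $\beta^{(0)}=0$. For $t=0,1,\dots$, repeat the following steps.

*Step 1.* Choose $l$ such that $\varrho(\beta_k^{(t)}-\beta_l^{(t)})\le5$ for more than $K/2$ indices $k$. Replace every row with $\varrho(\beta_k^{(t)}-\beta_l^{(t)})>10$ by $\beta_l^{(t)}$. If there is no such $l$, change nothing. Call the result $\bar\beta$.

*Step 2.* Put $\hat g_{kj}=\#\{l:|\bar\beta_{kj}-\bar\beta_{lj}|\le\theta\}$ and

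$$
w_{klj}=\frac{4\cdot1\{|\bar\beta_{kj}-\bar\beta_{lj}|\le\theta\}}{\max(\hat g_{kj},\hat g_{lj})},\qquad
w_{kj}=\frac{2\cdot1\{|\bar\beta_{kj}|\le\theta/\sqrt{\hat g_{kj}}\}}{\sqrt{\hat g_{kj}}}.
$$

*Step 3.* Let $\beta^{(t+1)}$ be any minimizer of $L(\beta)+\eta N(\beta)$, where

$$
N(\beta)=\sum_j\sum_{k<l}w_{klj}|\beta_{kj}-\beta_{lj}|+\sum_{k,j}w_{kj}|\beta_{kj}|.
$$

Step 3 is a linear program with $O(n+K^2p)$ variables and constraints.

### 2.3. Initial value and tuning parameters

The algorithm starts at zero and needs no separate fit to any dataset. Theorem 2 takes $\eta$ and $\theta$ to be large multiples of the noise level $\omega$ defined next. We do not analyze their selection by an information criterion.

## 3. Theoretical results

### 3.1. Regularity conditions and a basic inequality

The design is fixed; random designs are covered by conditioning. Define a leverage bound and a noise level by

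$$
h=\max_{i,k,l}\sum_{j:\beta^0_{lj}\ne0}\frac{1+x_{ikj}^2}{m\,g_{lj}},\qquad \omega=\sqrt{\frac{\nu+q^2h}{m}}.
$$

Always $mh\ge s/K$. For bounded covariates, $h=O\{s/(mg)\}$. Let $M\ge1$ be a constant.

**C1.** For every $k$, $m/M\le n_k\le Mm$, and the columns of $X_k$ have norm at most $M\sqrt m$. For all $u,z_1,\dots,z_K\in\mathbb R^p$,

$$
\frac1m\sum_k\|X_k(u+z_k)\|_1\ge\frac1M\sum_k\|u+z_k\|-M\sqrt{\frac\nu m}\Big(\sqrt K\|u\|_1+\sum_k\|z_k\|_1\Big), \tag{3.1}
$$

$$
\|Xu\|/\sqrt n\le M\big(\|u\|+\sqrt{\nu/n}\,\|u\|_1\big). \tag{3.2}
$$

**C2.** The errors are independent. Their densities satisfy $f_{ik}\le M$, $f_{ik}(0)\ge1/M$ and $|f_{ik}(x)-f_{ik}(0)|\le M|x|$ for all $x$.

**C3.** $\omega^2(d+mh)\le c_0$, where $c_0>0$ is a sufficiently small constant depending only on $M$.

Unless stated otherwise, constants depend only on $M$ and $a$.

These conditions are not implied by those of Zeng et al. (2025). C1 is a multi-dataset version of the restricted eigenvalue inequalities of Raskutti et al. (2010). It constrains the inactive columns, as any identifiability condition must. C2 requires bounded densities and includes the Lipschitz condition that Zeng et al. use for their information criterion. It allows heteroscedastic and Cauchy errors.

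**Proposition 1.** *Suppose the $x_{ik}$ are independent, with $\|x_{ik}^\top u\|_{\psi_2}\le M_0\|u\|$ and $\mathbb E(x_{ik}^\top u)^2\ge\|u\|^2/M_0$ for all $u$. Suppose also that $m/M_0\le n_k\le M_0m$ and $m\ge\nu$. With probability at least $1-4/(np)$, C1 holds and $h\le M(s+\nu)/(mg)$, where $M$ depends only on $M_0$.*

Our upper bounds rest on one inequality. Define $\mathcal E(v)=\sum_kH(\|v_k\|)$ and

$$
\Omega(v)=\sum_j\sum_{k<l,\ l\in G_{kj}}\frac{2|v_{kj}-v_{lj}|}{g_{kj}}+\sum_{(k,j):\beta^0_{kj}=0}\frac{|v_{kj}|}{\sqrt{g_{kj}}}.
$$

The seminorm $\Omega$ vanishes exactly on $\mathcal M$.

**Proposition 2.** *Under C1–C3, there are constants $A\ge1$ and $\kappa\in(0,1]$, depending only on $M$, and an event $\mathcal H$ of probability at least $1-1/(np)$ on which the following holds. Every array can be written as $\beta=\beta^0+b+v$, where $b\in\mathcal M$,*

$$
|b_{kj}|\le A\omega/\sqrt{g_{kj}},\qquad \|b_k\|\le1,\qquad |x_{ik}^\top b_l|\le1\quad\text{for all }i,j,k,l, \tag{3.3}
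$$

*and*

$$
L(\beta)\ge L(\beta^0+b)+\kappa\,\mathcal E(v)-A\omega\,\Omega(v). \tag{3.4}
$$

The quantile loss is piecewise linear, so it is not strongly convex near the oracle. Letting the comparison point $\beta^0+b$ depend on $\beta$ gives curvature with no additive remainder. In particular, $v=0$ whenever $\beta\in\mathcal O$, so the error of every oracle estimator satisfies (3.3).

### 3.2. Oracle properties

For $\mu\ge1$, consider the tuning range

$$
C_1\omega\sqrt{\frac{\mu K}{g}}\le K\lambda\le c_1\min(\delta,d^{-1/2}),\qquad
C_1\omega\sqrt{\frac\mu g}\le\sqrt K\gamma\le c_1\min(\delta_0,s^{-1/2}). \tag{3.5}
$$

Let $\mu_n=1\vee\max_km^{-1}\sum_i|\varepsilon_{ik}|$.

**Theorem 1.** *Assume C1–C3. There are constants $c_1,C_1>0$ such that, on $\mathcal H$, the following statements hold for all $(\lambda,\gamma)$.*

*(1) If (3.5) holds with $\mu=\mu_n$, then*

$$
\operatorname*{argmin}_{\beta\in\mathbb R^{K\times p}}Q_n(\beta)=\mathcal O.
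$$

*(2) If (3.5) holds with $\mu=1$, then $\mathcal O$ is the set of minimizers of $Q_n$ over*

$$
\big\{\beta:\ \|\beta_k-\beta_l\|_0\le(K\lambda)^{-2},\ \|\beta_k\|_0\le(K\gamma^2)^{-1}\text{ for all }k,l\big\}.
$$

Whenever the range (3.5) is nonempty, it contains $\lambda=\gamma=C_1\omega\sqrt{\mu/(Kg)}$. Part (2) involves no tail condition. In part (1), $\mu_n=O_P(1)$ if $K$ and the first absolute moments of the errors are bounded. The same is true for any $K$ if the errors are uniformly sub-exponential, since C3 gives $\log K\le m$.

**Theorem 2.** *Assume C1–C3. There is a constant $C_2\ge4$, depending only on $M$, such that, if*

$$
\eta\ge A\omega,\qquad \theta\ge C_2\eta,\qquad \theta^2(d+s/K)\le1,\qquad \Delta\ge5\theta, \tag{3.6}
$$

*then on $\mathcal H$ Algorithm 1 satisfies $\beta^{(t)}\in\mathcal O$ for all $t\ge4+2\log_2n$. These iterates have exactly the true subgroups and zeros.*

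With $\eta=A\omega$ and $\theta=C_2\eta$, the third condition in (3.6) follows from C3. The fourth follows from (3.5) when $C_1$ is large enough. Hence the algorithm computes a global minimizer whenever Theorem 1(1) applies.

**Remark 1 (comparison).** Zeng et al. (2025) assume $q=O(n^{\alpha})$ with $\alpha<1/2$, and a minimum signal of order at least $n^{\alpha'-1/2}$ with $\alpha'>\alpha$. For fixed $K$, bounded covariates and polynomial $p$, their growth condition implies C3 for large $n$. Our signal requirement is then at most of order

$$
\sqrt{\log n/n}+q^{3/2}/n=o(n^{\alpha'-1/2}),
$$

with an extra factor $\sqrt{\mu_n}$ in Theorem 1(1).

**Remark 2 (small datasets).** Suppose the covariates are bounded, $p$ is polynomial in $n$, $g\asymp K$, $d=O(1)$ and $q\asymp s\asymp n^{1/3}$. Then $q^2h=O(1)$, and C3 holds when $m$ is a large multiple of $\log n$. Theorem 2 then needs gaps of constant order and nonzero coefficients of order $\sqrt{\log n/n}$. So does Theorem 1(1) if the errors are uniformly sub-exponential. Each dataset here has $O(\log n)$ observations and order $n^{1/3}$ active covariates.

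**Remark 3 (a lower bound on $\gamma$ is needed).** As printed, Theorem 1 of Zeng et al. (2025) places no lower bound on $\gamma$. One is needed even for local optimality. Take $K=3$, equal even sample sizes, $x_{ik}=(1,(-1)^i)^\top$, intercepts $(1,1,2)$, zero slopes, standard normal errors and $\tau=1/2$. Let $\lambda=n^{-1/2}$ and $\gamma=n^{-2}$.

Moving the three slopes together leaves the fusion penalty unchanged. At an oracle estimator, the two directional derivatives of $Q_n$ are $\pm S/(2n)+O(1/n)$, where $S$ is the sum of $(-1)^i$ times the residual signs. Up to $O(1)$, $S/4$ is a sum of two independent centered hypergeometric variables with variances of order $n$. Thus $|S|\to\infty$ in probability, and one derivative is negative with probability tending to one.

### 3.3. Lower bounds

**Theorem 3.**

*(1) Let $p\ge16$, let the columns of each $X_k$ have norm at most $M\sqrt m$, and let the errors be independent normal variables with variance one and $\tau$th quantile zero. In each of the following families, every estimator of $\mathcal M$ is wrong with probability at least $1/2$ at some member:*

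- *the $Kp$ arrays with one nonzero entry, equal to $\{\log(Kp)/(2M^2m)\}^{1/2}$;*
- *the $p$ arrays with one nonzero column, whose entries all equal $\{\log p/(2M^2n)\}^{1/2}$.*

*(2) Let $p=1$, $x_{ik}=1$, $n_k=m$ and $\tau=1/2$, with independent errors uniform on $[-1,1]$. Let $\beta^0_k=1+\delta$ for $k\le g$ and $\beta^0_k=1$ otherwise. Suppose $g\le K/2$, $g\to\infty$ and*

$$
\sqrt{\frac{\log g}{m}}\le\delta\le\min\Big\{\frac14,\ \frac1{25}\sqrt{\frac{K\log g}{gm}}\Big\}.
$$

*With probability tending to one, no choice of $\lambda,\gamma\ge0$ makes an oracle estimator a global minimizer of $Q_n$.*

*(3) Assume C1–C3 and $\operatorname{rank}X_k=n_k$ for all $k$. On $\mathcal H$, if an oracle estimator is a global minimizer of $Q_n$, then*

$$
\mu_n\le C\{1+m(K^2\lambda^2+K\gamma^2)\},
$$

*where $C$ depends only on $M$, $a$ and $\tau$.*

For bounded covariates, the arrays in part (1) have $q=s=d=1$ and $h=O(1/m)$. The condition $\Delta\gtrsim\omega$ in Theorem 2 is therefore minimax optimal in the regime $q^2h+\log m=O(\log(Kp))$.

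In part (2), take $m=K$ and $g=\lfloor\sqrt K\rfloor$. The failure threshold then matches the gap required by Theorem 1 up to a constant. So the factor $\sqrt{K/g}$ is a real cost of the objective (2.1), which Algorithm 1 avoids.

For Cauchy errors, $\mu_n$ is at least of order $K$ in probability. If $g\asymp K$ and $q^2h=O(\nu)$, the smallest tuning in Theorem 1(2) makes the bound in part (3) of order $\nu$. For designs of full row rank, the restriction in Theorem 1(2) therefore cannot be removed when $K/\nu\to\infty$.

## 4. Conclusion

Under C1–C3 and explicit signal conditions, the oracle estimators are the global minimizers of the RIAQ objective, and one of them can be computed in polynomial time. Neither conclusion requires the individual datasets to be large enough for separate estimation. The global minimizer is sensitive to unbalanced subgroups and very heavy tails, whereas the reweighted algorithm needs neither balance nor moments. We do not claim that the term $q^2h$ in $\omega$ is optimal, and data-driven tuning remains open.

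## Appendix A. Proof of Proposition 1

Constants here depend only on $M_0$. Each of the four bounds below fails with probability at most $e^{-\nu}$.

The column bound follows from Bernstein's inequality, a union bound and $m\ge\nu$. A $1/2$-net of the unit sphere on each support gives $\sum_{j:\beta^0_{lj}\ne0}x_{ikj}^2\le C(s+\nu)$ for all $i,k,l$. This proves the bound on $h$.

Hölder's inequality and the moment assumptions give $\mathbb E|x_{ik}^\top u|\ge c\|u\|$. Let $S$ be the supremum of

$$
\Big|\sum_{k,i}\big\{|x_{ik}^\top(u+z_k)|-\mathbb E|x_{ik}^\top(u+z_k)|\big\}\Big|
$$

over $\sqrt n\|u\|_1+\sqrt m\sum_k\|z_k\|_1\le1$. Let $\epsilon'_{ik}$ be independent random signs. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the $L^\nu$ norm of $S$ is at most four times that of the maximum of the variables

$$
n^{-1/2}\Big|\sum_{k,i}\epsilon'_{ik}x_{ikj}\Big|,\qquad m^{-1/2}\Big|\sum_i\epsilon'_{ik}x_{ikj}\Big|.
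$$

These $p+Kp$ variables have bounded sub-Gaussian norms. Markov's inequality gives $S\le C\sqrt\nu$, and homogeneity gives (3.1).

Finally, put $r=\lfloor n/\nu\rfloor$. For a fixed unit vector $u$ and large $C$, Bernstein's inequality gives $P(\|Xu\|^2>Cn)\le e^{-5n}$. A union bound over $1/2$-nets with at most $(5p)^r\le e^{3n}$ points in total gives $\|Xu\|\le C\sqrt n\|u\|$ for all $r$-sparse $u$. Split a general $u$ into blocks of size $r$, in decreasing order of magnitude. The block norms sum to at most $\|u\|+\|u\|_1/\sqrt r$, which proves (3.2). □

## Appendix B. Proof of Proposition 2

We use $H(x+y)\le4H(x)+4H(y)$, $H(rx)\le r^2H(x)$ for $r\ge1$, and

$$
\tfrac12H(\|z\|_1/N)\le N^{-1}\sum_iH(z_i)\le H(\|z\|/\sqrt N),\qquad z\in\mathbb R^N. \tag{B.1}
$$

The left inequality holds because the convex Huber function lies between $H$ and $2H$. The right one holds because $x\mapsto H(\sqrt x)$ is concave.

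**Lemma 1.** *Under C1 and C3, every array $v$ satisfies*

$$
D(v):=m^{-1}\sum_{k,i}H(x_{ik}^\top v_k)\ge c\,\mathcal E(v)-C\sqrt{\nu/m}\,\Omega(v).
$$

*In particular, $\|\widetilde Xu\|^2\ge cm\|u\|_F^2$ for $u\in\mathcal M$.*

**Proof of Lemma 1.** Put $e=\sqrt{\nu/m}$, so that $e^2(d+s/K)\le c_0$. Write $D=D(v)$, $\Omega=\Omega(v)$ and

$$
u=\frac1K\sum_kv_k,\qquad r=\frac1K\sum_k\|v_k\|,\qquad o_k=\frac1K\sum_j\sum_{l\in G_{kj}}|v_{kj}-v_{lj}|.
$$

Then $\|u\|\le r$ and $\sum_ko_k\le\Omega$. The definitions of $d$ and $s$ give

$$
\|v_k-u\|_1\le o_k+\sqrt d(\|v_k\|+r),\qquad \|u\|_1\le\sqrt s\,r+\Omega/\sqrt K.
$$

Apply (3.1) with $z_k=v_k-u$. For small $c_0$ this gives $r\le C(\|\widetilde Xv\|_1/n+e\Omega/K)$. By (B.1),

$$
KH(r)\le C(D+e\Omega).
$$

Next, (3.2) gives $\|Xu\|/\sqrt n\le C(r+e\Omega/K)$. By (B.1) again,

$$
m^{-1}\sum_{k,i}H(x_{ik}^\top u)\le C(D+e\Omega).
$$

Now apply (3.1) with zero common part and only one nonzero individual part, $v_k-u$. This gives

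$$
\|v_k\|\le C\big(\|X_kv_k\|_1/n_k+\|X_ku\|_1/n_k+r+eo_k\big).
$$

Apply $H$, sum over $k$, and use (B.1) and the two preceding bounds. We obtain $\mathcal E(v)\le C(D+e\Omega)$. The last assertion follows by applying this to small multiples of an element of $\mathcal M$. □

For the rest of this appendix, index the observations by $i\le n$. Let $F_i$ be the distribution function of $\varepsilon_i$, and let $\xi_i(x)=1\{\varepsilon_i\le x\}-F_i(x)$. For $\phi,z\in\mathbb R^n$, put

$$
Z_1(\phi,z)=\sum_i\xi_i(\phi_i)z_i,\qquad Z_2(\phi,z)=\sum_i\int_0^{z_i}\xi_i(\phi_i+x)\,dx.
$$

For $T\subset\mathbb R^n$, let $\operatorname{rad}(T)=\sup_{z\in T}\|z\|$, and let $w(T)$ be its Gaussian width.

We use two standard results.

**(F1)** If $\mathcal C$ is a class of subsets of a finite set $I$ with VC dimension at most $r\ge1$, and the $\epsilon'_i$ are independent random signs, then

$$
\mathbb E\sup_{S\in\mathcal C}\Big|\sum_{i\in S}\epsilon'_iz_i\Big|\le C\sqrt r\,\|z_I\|.
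$$

This combines Corollary 2.2.8 and Theorem 2.6.4 of van der Vaart and Wellner (1996).

**(F2)** Every bounded $T\subset\mathbb R^n$ has subsets $T_r$ with $|T_r|\le2^{2^r}$ and

$$
\sup_{z\in T}\sum_{r\ge0}2^{r/2}\operatorname{dist}(z,T_r)\le Cw(T).
$$

This is the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1).

**Lemma 2.** *Assume C2. Let $V\subset\mathbb R^n$ be a $q$-dimensional subspace. Let $\mathcal B\subset V\cap[-\zeta,\zeta]^n$ and $T\subset\mathbb R^n$ be nonrandom compact convex sets containing zero. For either $Z=Z_1$ or $Z=Z_2$, with probability at least $1-e^{-2\nu}$,*

$$
\sup_{\phi\in\mathcal B,\,z\in T}|Z(\phi,z)|\le C\big\{w(T)+\operatorname{rad}(T)\sqrt{\nu+q\zeta}\big\}.
$$

**Proof of Lemma 2.** We first show that, for fixed $y,z\in\mathbb R^n$,

$$
\mathbb E\sup_{\phi\in\mathcal B}\Big|\sum_iz_i\xi_i(y_i+\phi_i)\Big|\le\varsigma\|z\|,\qquad \varsigma=C(1+\sqrt{q\zeta}). \tag{B.2}
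$$

The value at $\phi=0$ has expected modulus at most $\|z\|$. Subtract it and symmetrize. Only indices in $I=\{i:|\varepsilon_i-y_i|\le\zeta\}$ then contribute. Given the errors, the sets $\{i\in I:\varepsilon_i-y_i\le\phi_i\}$ have VC dimension at most $q+1$. Now (F1) and $\mathbb E\|z_I\|^2\le2M\zeta\|z\|^2$ give (B.2).

Define the pseudometric $Y(z,z')=\sup_{\phi\in\mathcal B}|Z(\phi,z)-Z(\phi,z')|$, which is at most $\|z-z'\|_1$. By (B.2), $\mathbb EY(z,z')\le\varsigma\|z-z'\|$; for $Z_2$, integrate along the segment from $z'$ to $z$. Changing $\varepsilon_i$ changes $Y(z,z')$ by at most $|z_i-z_i'|$. The bounded differences inequality yields

$$
P\{Y(z,z')>(\varsigma+x)\|z-z'\|\}\le e^{-x^2}.
$$

Take the sets in (F2). Let $r_0$ be the least integer with $2^{r_0/2}\ge\varsigma+\sqrt{2\nu}$, and replace $T_{r_0-1}$ by $\{0\}$. For each $r\ge r_0$, we have $Y(z,z')\le3\cdot2^{r/2}\|z-z'\|$ on $T_r\times T_{r-1}$, except with probability at most $2^{2^{r+1}}e^{-4\cdot2^r}$. These probabilities sum to at most $e^{-2^{r_0}}\le e^{-2\nu}$. Summing along the nearest points in the sets $T_r$ gives $Y(z,0)\le C\{2^{r_0/2}\operatorname{rad}(T)+w(T)\}$ for all $z\in T$. □

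**Proof of Proposition 2.** Put $\sigma=\sqrt m\,\omega$, $t=B\sigma$ and $\zeta=t\sqrt h$. We will choose $B\ge1$ large and then $c_0$ small. The constants $c,C$ below do not depend on either choice. Since $q\sqrt h\le\sigma$,

$$
q\zeta\le B\sigma^2,\qquad \zeta\le B\sqrt{c_0}. \tag{B.3}
$$

*Step 1: the comparison set.* Let $V=\widetilde X\mathcal M$ and $\langle z,z'\rangle_f=\sum_if_i(0)z_iz_i'$. Let $\Pi$ be the projection onto $V$ in this inner product. By Lemma 1, $\widetilde X$ is injective on $\mathcal M$. Write $1_G$ for the indicator array of a set $G$ of entries. Consider the following vectors:

- $\widetilde X1_{\{(k,j)\}}/\sqrt m$ for every entry, and $\widetilde X1_G/\sqrt{m|G|}$ for every null cell $G$;
- the images of these vectors under $\Pi$;
- the representers in $(V,\langle\cdot,\cdot\rangle_f)$ of the functionals $\widetilde Xu\mapsto\sqrt{mg_{kj}}\,u_{kj}$ and $\widetilde Xu\mapsto h^{-1/2}x^\top u_l$, for all $k,j,l$ and all rows $x$ of $X$.

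Each of these functionals is bounded by $\sqrt m\|u\|_F$ on $\mathcal M$; for the second kind, use Cauchy–Schwarz and the definition of $h$. By C1, C2 and Lemma 1, all the listed vectors have norm at most $C$. There are at most $C(np)^2$ of them.

Let $\mathcal A$ be the symmetric convex hull of these vectors and the $f$-ball in $V$ of radius $\min(1,\sigma/\sqrt q)$. Then

$$
\operatorname{rad}(\mathcal A)\le C,\qquad w(\mathcal A)\le C\sigma,\qquad \Pi\mathcal A=\mathcal A\cap V.
$$

Write $\|\cdot\|_{\mathcal A}$ for its gauge, an atomic norm in the sense of Chandrasekaran et al. (2012). Define

$$
\mathcal B=\{\phi\in V:\langle\phi,z\rangle_f\le t\text{ for all }z\in\mathcal A\}.
$$

If $\phi=\widetilde Xb\in\mathcal B$ with $b\in\mathcal M$, then

$$
|b_{kj}|\le B\omega/\sqrt{g_{kj}},\quad \|b_k\|\le\zeta,\quad \|Xb_l\|_\infty\le\zeta,\quad \|\phi\|\le Ct(1+\sqrt q/\sigma). \tag{B.4}
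$$

In particular, $\mathcal B\subset[-\zeta,\zeta]^n$. The bipolar theorem in $V$ gives

$$
\sup_{\phi\in\mathcal B}\langle\phi,z\rangle_f=t\|z\|_{\mathcal A},\qquad z\in V. \tag{B.5}
$$

*Step 2: a uniform expansion.* Let $\mathcal L(z)=\sum_i\rho_\tau(\varepsilon_i-z_i)$ and

$$
\Psi(\phi,z)=\mathcal L(\phi+z)-\mathcal L(\phi)-\sum_i\{F_i(\phi_i)-\tau\}z_i.
$$

The identity of Knight (1998) gives

$$
\Psi(\phi,z)=\sum_i\int_0^{z_i}\{F_i(\phi_i+x)-F_i(\phi_i)\}\,dx+Z_2(\phi,z).
$$

By C2, $f_i\ge1/(2M)$ on $|x|\le1/(2M^2)$. If $\zeta\le1/(4M^2)$, the first sum is therefore at least $c\sum_iH(z_i)$ for $\phi\in\mathcal B$.

Let $\mathcal H$ be the event that Lemma 2 holds for $Z_1$ with $T=\mathcal A$, and for $Z_2$ with $T=2^r\mathcal A$, $1\le r\le\lceil\log_2n\rceil$. Its complement has probability at most $(2+\log_2n)e^{-2\nu}\le1/(np)$. We claim that on $\mathcal H$,

$$
\Psi(\phi,z)\ge c\sum_iH(z_i)-C\sqrt B\,\sigma\|z\|_{\mathcal A} \tag{B.6}
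$$

for all $\phi\in\mathcal B$ and all $z$ in the span of $\mathcal A$. There are three cases.

- If $1<\|z\|_{\mathcal A}\le n$, use (B.3) and the bound on $Z_2$ at the appropriate dyadic scale.
- If $\|z\|_{\mathcal A}\le1$, convexity gives $\Psi\ge Z_1$, and $\sum_iH(z_i)\le\|z\|^2\le C\|z\|_{\mathcal A}$.
- If $\|z\|_{\mathcal A}>n$, apply the first case to $z'=nz/\|z\|_{\mathcal A}$ and use $\sum_iH(z_i')\ge\|z'\|_1-n$. Convexity gives $\Psi(\phi,z)\ge\|z\|_{\mathcal A}\Psi(\phi,z')/n$, which proves (B.6) with a larger $C$.

By C2, replacing $\sum_i\{F_i(\phi_i)-\tau\}z_i$ by $\langle\phi,z\rangle_f$ causes an error of at most

$$
C\zeta\|\phi\|\|z\|\le Ct(\zeta+\sqrt{B\zeta})\|z\|_{\mathcal A},
$$

where we used (B.3) and (B.4). Choose $B$ so that $C\sqrt B\sigma\le t/2$ in (B.6). Then choose $c_0$ so that $\zeta\le1/(4M^2)$ and the last error is at most $t\|z\|_{\mathcal A}/2$. We obtain

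$$
\mathcal L(\phi+z)-\mathcal L(\phi)\ge\langle\phi,z\rangle_f+c\sum_iH(z_i)-t\|z\|_{\mathcal A}. \tag{B.7}
$$

*Step 3: projection.* Write $\beta-\beta^0=u+u^\perp$, where $u$ is the Frobenius projection onto $\mathcal M$. Let $\phi=\widetilde Xb$ be the $f$-projection of $\widetilde Xu$ onto $\mathcal B$. Put $v=\beta-\beta^0-b$, $z'=\widetilde X(u-b)$ and $z''=\widetilde Xu^\perp$.

By the projection inequality, $\phi$ maximizes $\langle\cdot,z'\rangle_f$ over $\mathcal B$. Hence (B.5) gives $\langle\phi,z'\rangle_f=t\|z'\|_{\mathcal A}$. Also $\langle\phi,z''\rangle_f\ge-t\|z''\|_{\mathcal A}$. Applying (B.7) to $z=z'+z''=\widetilde Xv$, the terms in $\|z'\|_{\mathcal A}$ cancel, and

$$
L(\beta)-L(\beta^0+b)\ge cD(v)-2t\|z''\|_{\mathcal A}/m.
$$

The array $u^\perp$ consists of the deviations of $\beta-\beta^0$ from its cell means, together with its means on the null cells. Numbers $x_1,\dots,x_r$ with mean $\bar x$ satisfy

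$$
\sum_k|x_k-\bar x|\le\frac2r\sum_{k<l}|x_k-x_l|,\qquad \sqrt r\,|\bar x|\le r^{-1/2}\sum_k|x_k|.
$$

Thus $\|z''\|_{\mathcal A}\le\sqrt m\,\Omega(\beta-\beta^0)=\sqrt m\,\Omega(v)$. Lemma 1 now gives (3.4) with $A=2B+C$, and (B.4) gives (3.3). □

## Appendix C. Proof of Theorem 1

Work on $\mathcal H$ and assume (3.5). Define

$$
P_k=K\sum_jp_\gamma(|\beta_{kj}|),\quad P_{kl}=K^2\sum_jp_\lambda(|\beta_{kj}-\beta_{lj}|),\quad P=\sum_kP_k+\frac1K\sum_{k<l}P_{kl}.
$$

Then $KQ_n=L+P$. Let $P^\circ$ and $P_k^\circ$ collect the terms of $P$ and $P_k$ that vanish at $\beta^0$. Put

$$
\eta=A\omega,\qquad \Theta=\sqrt{Kg}\,\lambda,\qquad \Gamma=\sqrt K\gamma,\qquad \chi=\frac A{C_1\sqrt\mu}.
$$

For small $c_1$ and large $C_1$, (3.5) implies

$$
\eta\le\min(\chi\Theta,\delta/8),\quad \eta/\sqrt g\le\min(\chi\Gamma,\delta_0/8),\quad a\lambda\le\delta/4,\quad a\gamma\le\delta_0/4. \tag{C.1}
$$

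It also implies $P_k,P_{kl}\le1$ on $\mathcal M$. By (2.2), $P(\beta^0+b)=P(\beta^0)$ for every $b\in\mathcal M$ satisfying (3.3). Every oracle estimator therefore has $KQ_n=F^*:=\min_{\mathcal M}L+P(\beta^0)$.

Let $\mathcal T_R=\{\beta:P_k\le R,\ P_{kl}\le R\text{ for all }k,l\}$.

**Lemma 3.** *Let $R\ge1$ and $\chi\sqrt R\le\kappa/40$. If $c_1$ is small enough, independently of $R$, then every $\beta\in\mathcal T_R$, decomposed as in Proposition 2, satisfies*

$$
KQ_n(\beta)\ge F^*+\tfrac\kappa2\mathcal E(v)+\tfrac12P^\circ(\beta) \tag{C.2}
$$

*and, for each $k$,*

$$
\Gamma\sum_{j:\beta^0_{kj}=0}|v_{kj}|\le2P_k^\circ+2\sqrt R\,H(\|v_k\|). \tag{C.3}
$$

**Proof of Lemma 3.** On null entries, $v_{kj}=\beta_{kj}$. For $0\le x\le\Gamma$, (2.2) gives $Kp_\gamma(x)\ge\Gamma x/2$. At most $2R/\Gamma^2$ null entries of row $k$ exceed $\Gamma$ in modulus. Their contribution to the left side of (C.3) is at most $\min(\|v_k\|^2,\sqrt{2R}\|v_k\|)$. This proves (C.3).

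Next consider a pair in the same cell, and let $x=|v_{kj}-v_{lj}|=|\beta_{kj}-\beta_{lj}|$. If $x\le\Theta$, then $Kp_\lambda(x)\ge\Theta x/(2g)$. The pair then contributes at most $4\chi Kp_\lambda(x)$ to $\eta\Omega(v)$.

If $x>\Theta$, assign the pair to an endpoint where $|v|$ is larger. Let $\pi_{kj}$ be the number of pairs assigned to $(k,j)$, divided by $g_{kj}$. Then $0\le\pi_{kj}\le1$, and $\pi_{kj}>0$ implies $|v_{kj}|>\Theta/2$. Each such pair contributes at least $K^2\lambda^2/2$ to $P_{kl}$, so $\sum_j\pi_{kj}\le2R/\Theta^2$. The total contribution of these pairs to $\eta\Omega(v)$ is at most

$$
4\eta\sum_{k,j}\pi_{kj}|v_{kj}|\le\frac{4\eta}\Theta\sum_k\min\big(2\|v_k\|^2,\sqrt{2R}\|v_k\|\big)\le8\chi\sqrt R\,\mathcal E(v).
$$

Together with (C.3), this gives

$$
\eta\Omega(v)\le4\chi P^\circ+10\chi\sqrt R\,\mathcal E(v)\le\tfrac12P^\circ+\tfrac\kappa4\mathcal E(v). \tag{C.4}
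$$

It remains to bound the penalty saved by merging or deleting true signals. By (C.1), a term joining different cells can fall below its value at $\beta^0$ only if $|v_{kj}-v_{lj}|\ge\delta/2$. The saving in $P_{kl}$ is thus at most

$$
aK^2\lambda^2\min\big(d,4\|v_k-v_l\|^2/\delta^2\big)\le4ac_1^2\min(1,\|v_k-v_l\|^2).
$$

Likewise, the saving in $P_k$ is at most

$$
a\Gamma^2\min\big(s,4\|v_k\|^2/\delta_0^2\big)\le4ac_1^2\min(1,\|v_k\|^2).
$$

Hence $P(\beta)\ge P(\beta^0)+P^\circ(\beta)-Cc_1^2\mathcal E(v)$. Choose $c_1$ with $Cc_1^2\le\kappa/4$, and combine this with (3.4) and (C.4). □

**Proof of Theorem 1.** Let $B\ge\max(12,a)$ be a constant to be chosen below, and put $R=3B\mu$. Given $B$, choose $C_1$ so that $\chi\sqrt R=A\sqrt{3B}/C_1\le\kappa/40$.

If $\beta\in\mathcal T_R$ and $KQ_n(\beta)\le F^*$, then (C.2) forces $v=0$. Thus $\beta\in\mathcal M$ and $P(\beta)=P(\beta^0)$, so $\beta\in\mathcal O$. The set in part (2) contains $\mathcal M$ and is contained in $\mathcal T_a\subset\mathcal T_R$. This proves part (2).

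For part (1), let $\mu=\mu_n$ and suppose $KQ_n(\beta)\le F^*$. It suffices to show that $\beta\in\mathcal T_R$. We have $P(\beta)\le F^*\le L(\beta^0)+P(\beta^0)\le3K\mu$. Define

$$
T_k=P_k+\frac1K\sum_lP_{kl},\qquad J=\{k:T_k\le12\mu\},\qquad I=\{k:T_k>B\mu\}.
$$

Since $\sum_kT_k\le6K\mu$, we have $|J|\ge K/2$ and $|I|\le6K/B$. Subadditivity, averaged over a third dataset, gives $P_{kl}\le T_k+T_l$. So we are done if $I$ is empty. Suppose it is not.

Choose $l\in J$ to minimize $\Xi_l=m^{-1}\sum_{k\in I}\|X_k(\beta_l-\beta_l^0)\|_1$. Define

$$
\beta_k'=\beta_l+\beta_k^0-\beta_l^0\quad(k\in I),\qquad \beta_k'=\beta_k\quad(k\notin I).
$$

For $k\in I$, subadditivity gives $P_k(\beta')\le P_l(\beta)+2$. It also gives $P_{kk'}(\beta')\le P_{lk'}(\beta)+1$ for $k'\notin I$, while $P_{kk'}(\beta')\le1$ for $k'\in I$. Hence $\beta'\in\mathcal T_R$, and $T_k(\beta')\le15\mu$ for $k\in I$.

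The terms of $P$ that involve $I$ sum to a value between $\frac12\sum_{k\in I}T_k$ and $\sum_{k\in I}T_k$. Since the loss is nonnegative, it follows that

$$
P(\beta)-P(\beta')\ge(B/2-15)\mu|I|,\qquad L(\beta')-L(\beta)\le\mu|I|+\Xi_l. \tag{C.5}
$$

Write $\beta'=\beta^0+b+v$ as in Proposition 2, and let $W=\mathcal E(v)+P^\circ(\beta')$. Some $l'\in J$ satisfies $H(\|v_{l'}\|)+P_{l'}^\circ\le2W/K$. We have $\nu s/n\le1$ and $\sqrt{\nu/n}\le\chi\Gamma$. Therefore (3.2) and (C.3) give

$$
\|Xv_{l'}\|/\sqrt n\le C\big(\sqrt{W/K}+W/K\big),
$$

where $C$ does not depend on $B$, because $\chi\sqrt R\le1$. Since $\beta_{l'}-\beta^0_{l'}=b_{l'}+v_{l'}$, (3.3) and Cauchy–Schwarz yield

$$
\Xi_l\le\Xi_{l'}\le M|I|+\sqrt{M|I|/m}\,\|Xv_{l'}\|\le M|I|+C\sqrt{|I|W}+CW/\sqrt B.
$$

Combining this with (C.5), and with (C.2) for $\beta'$, gives

$$
KQ_n(\beta)-F^*\ge\tfrac\kappa2W+(B/2-16-M)\mu|I|-C\sqrt{|I|W}-CW/\sqrt B.
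$$

For a large enough constant $B$, the right side is positive whenever $|I|\ge1$. This contradicts $KQ_n(\beta)\le F^*$. □

## Appendix D. Proof of Theorem 2

Work on $\mathcal H$. For the weights in Step 2 and $l\ne k$, define the defects

$$
e_{klj}=\begin{cases}(2/g_{kj}-w_{klj})_+,&l\in G_{kj},\\ w_{klj},&l\notin G_{kj},\end{cases}
\qquad
e_{kj}=\begin{cases}(g_{kj}^{-1/2}-w_{kj})_+,&\beta^0_{kj}=0,\\ w_{kj},&\beta^0_{kj}\ne0.\end{cases}
$$

Put $\alpha_{kj}=e_{kj}+\sum_{l\ne k}e_{klj}$. Since $\sum_lw_{klj}\le4$, we always have $\alpha_{kj}\le8$. Decompose each iterate as $\beta^{(t)}=\beta^0+b^{(t)}+v^{(t)}$ by Proposition 2.

**Lemma 4.** *If the weights used to compute $\beta^{(t+1)}$ satisfy $\eta\max_k\|\alpha_k\|\le\kappa/2$, then*

$$
\mathcal E(v^{(t+1)})\le(\eta/\kappa)^2\|\alpha\|_F^2.
$$

**Proof of Lemma 4.** Drop the superscripts, and compare the objective in Step 3 at $\beta$ and at $\beta^0+b$. By (3.4) and the triangle inequality,

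$$
\kappa\mathcal E(v)\le\eta\{\Omega(v)+N(\beta^0+b)-N(\beta)\}\le\eta\sum_{k,j}\alpha_{kj}|v_{kj}|\le\sum_k\eta\|\alpha_k\|\|v_k\|.
$$

For $0\le x\le\kappa/2$ and $y\ge0$, we have $xy\le\kappa H(y)/2+x^2/(2\kappa)$. Apply this to each summand. □

**Lemma 5.** *Assume (3.6) and $\mathcal E(v^{(t)})\le K/4$. The weights computed from $\beta^{(t)}$ satisfy*

$$
\max_k\|\alpha_k\|\le C/\theta,\qquad \|\alpha\|_F^2\le C\,\mathcal E(v^{(t)})/\theta^2,
$$

*with a numerical constant $C$. If $\mathcal E(v^{(t)})\le\theta^2/(16K)$, then $\alpha=0$.*

**Proof of Lemma 5.** Drop the superscripts. Call row $k$ *accurate* if $\|v_k\|\le1$. At least $3K/4$ rows are accurate. By (3.3) and $\theta\sqrt d\le1$, any two accurate rows of $\beta$ are within $\varrho$-distance 5. Thus the index $l$ in Step 1 exists.

Any such $\beta_l$ is within distance 5 of some accurate row, and so within distance 10 of all of them. Accurate rows are therefore unchanged, and every row of $\bar\beta$ is within distance 15 of an accurate row. With $\bar v=\bar\beta-\beta^0-b$, it follows that

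$$
\varrho(\bar v_k)\le19\min(1,\|v_k\|). \tag{D.1}
$$

Call an entry *bad* if $|\bar v_{kj}|>\theta/4$, and *good* otherwise. By (D.1), the number $N_b$ of bad entries satisfies

$$
N_b\le C\,\mathcal E(v)/\theta^2\le CK/\theta^2. \tag{D.2}
$$

Since $|b_{kj}|\le\theta/(4\sqrt{g_{kj}})$, a good entry of $\bar\beta$ is within $\theta/2$ of its true value. Two good entries of a column are thus within $\theta$ of each other exactly when they lie in the same cell.

For a cell $G$, let $N_G$ count the bad entries of its column that belong to $G$ or whose $\bar\beta$-value is within $2\theta$ of the true value on $G$. As $\delta\ge5\theta$, each bad entry is counted at most twice. For $(k,j)\in G$, put $\pi_{kj}=N_G/|G|$. Then $\sum_{k,j}\pi_{kj}\le2N_b$. We claim that

$$
\alpha_{kj}^2\le C\big\{\min(1,\bar v_{kj}^2/\theta^2)+\min(1,\pi_{kj})\big\}. \tag{D.3}
$$

This follows from $\alpha_{kj}\le8$ if the entry is bad or $\pi_{kj}>1/2$. Otherwise, every good entry of $G$ has estimated group size between $|G|/2$ and $3|G|/2$. Pairs of good entries in $G$ then have zero defect. Each remaining nonzero defect $e_{klj}$ involves a bad entry counted in $N_G$, and is at most $8/|G|$. Hence $\sum_{l\ne k}e_{klj}\le8\pi_{kj}$.

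In this case we also have $e_{kj}\le3/\sqrt{|G|}$. Suppose $|\bar v_{kj}|\le\theta/(4\sqrt{|G|})$. A null entry then has $|\bar\beta_{kj}|\le\theta/(2\sqrt{|G|})$, so $w_{kj}\ge|G|^{-1/2}$. A nonnull entry has $|\bar\beta_{kj}|\ge4\theta/\sqrt{|G|}$, so $w_{kj}=0$. Either way $e_{kj}=0$. Thus $e_{kj}\le12|\bar v_{kj}|/\theta$, which proves (D.3).

Summing (D.3) and using (D.1) and (D.2) gives the bound on $\|\alpha\|_F^2$. For a single row, note that

$$
\sum_j(K-g_{kj})=\sum_l\|\beta^0_k-\beta^0_l\|_0\le Kd. \tag{D.4}
$$

So at most $2d$ columns have $g_{kj}<K/2$, and

$$
\sum_j\min(1,\pi_{kj})\le2d+2N_b/K\le C/\theta^2.
$$

With (D.1) and (D.3), this bounds $\|\alpha_k\|$.

Finally, $\theta\le1$ by (3.6). If $\mathcal E(v)\le\theta^2/(16K)$, then all rows are accurate and $|\bar v_{kj}|\le\theta/(4\sqrt K)$. There are no bad entries, and the argument for (D.3) shows that every defect vanishes. □

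**Proof of Theorem 2.** At $\beta^{(0)}=0$, the weights are $w_{klj}=4/K$ and $w_{kj}=2/\sqrt K$. If $g_{kj}\ge K/2$, then

$$
\alpha_{kj}\le4(K-g_{kj})/K+2K^{-1/2}1\{\beta^0_{kj}\ne0\}.
$$

By (D.4) and $\alpha_{kj}\le8$, we get $\|\alpha_k\|^2\le C(d+s/K)\le C/\theta^2$. For large $C_2$, Lemma 4 gives $\mathcal E(v^{(1)})\le K/4$. Lemmas 4 and 5 then give, by induction,

$$
\mathcal E(v^{(t+1)})\le C\Big(\frac\eta{\kappa\theta}\Big)^2\mathcal E(v^{(t)})\le\tfrac12\mathcal E(v^{(t)}).
$$

Hence $\mathcal E(v^{(t)})\le K2^{-t-1}$. Since $\theta^2\ge1/m$, this is at most $\theta^2/(16K)$ once $t\ge3+2\log_2n$.

For such $t$ we have $\alpha=0$. Then $v^{(t+1)}=0$, so $\beta^{(t+1)}\in\mathcal M$, and $N$ vanishes on $\mathcal M$. Thus $\beta^{(t+1)}$ minimizes $L$ over $\mathcal M$. By (3.3) and $\Delta\ge20\eta$, its distinct cells have distinct values within each column, and its nonnull cells are nonzero. □

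## Appendix E. Proof of Theorem 3

**(1)** Let $r\ge16$ be the size of either family. Its members have distinct spaces $\mathcal M$. Each has Kullback–Leibler divergence at most $(\log r)/4$ from the model with zero coefficients. By Fano's inequality, the average error probability is at least $1-1/4-\log2/\log r\ge1/2$.

**(2)** We work with $nQ_n$. Put $x=\frac1{10}\sqrt{\log g/m}$, so that $x\le\delta/10\le1/40$. An oracle estimator takes the values $1+\delta+b_1$ and $1+b_2$, where $b_1$ and $b_2$ are medians of the pooled errors. Since $mgx^2\to\infty$, all such medians lie in $[-x,x]$ with probability tending to one. The fitted gap $\hat\delta=\delta+b_1-b_2$ then lies in $[0.8\delta,1.2\delta]$. Suppose this estimator is a global minimizer for some $(\lambda,\gamma)$.

First lower the first $g$ coefficients to $1+b_2$. The loss increases by at most

$$
\hat\delta\big(mg/2-\#\{(i,k):k\le g,\ \varepsilon_{ik}\le-2\delta\}\big).
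$$

The bracket is $mg\delta\{1+o_P(1)\}$, so the increase is at most $2mg\delta^2$ with probability tending to one. The sparsity penalty does not increase, and the fusion penalty falls by $ng(K-g)p_\lambda(\hat\delta)$. Global optimality therefore gives

$$
g\,n\,p_\lambda(\hat\delta)\le4gm\delta^2/K\le\tfrac4{625}\log g. \tag{E.1}
$$

Next let $N_k=\#\{i:\varepsilon_{ik}\le-2x\}$, which has law $\mathrm{Bin}(m,1/2-x)$. Under $\mathrm{Bin}(m,1/2+2x)$, the event $N_k\ge m(1/2+x)$ has probability at least $1/2$ for large $g$, by Chebyshev's inequality. The likelihood ratio has second moment at most $(1+48x^2)^m\le g^{0.48}$ under the true law. By Cauchy–Schwarz, the event has true probability at least $g^{-0.48}/4$. By independence, it occurs for some $k\le g$ with probability tending to one.

Starting again from the oracle estimator, lower only that coefficient by $x$. The loss falls by at least $x(N_k-m/2)\ge mx^2=(\log g)/100$. The sparsity terms and the terms between the two groups do not increase. The terms within the group increase by at most $g\,n\,p_\lambda(x)\le(4/625)\log g$, by (E.1). The objective strictly decreases, which is a contradiction. None of the events used depends on $(\lambda,\gamma)$.

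**(3)** Fix $k$ and choose $n_k$ linearly independent columns of $X_k$. Change the corresponding entries in row $k$ of the oracle estimator so that dataset $k$ is fitted exactly. By (2.2), $P$ increases by at most $an_k(K^2\lambda^2+K\gamma^2)$. By (3.3), $L$ decreases by at least

$$
\min(\tau,1-\tau)\Big(m^{-1}\sum_i|\varepsilon_{ik}|-M\Big).
$$

At a global minimizer, the decrease cannot exceed the increase. Taking the maximum over $k$ proves the claim. □
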